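# Optimal *Wolbachia* releases with mobile mosquitoes: hardness of approximation in a heterogeneous planar environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almeida, Bellver-Arnau, Peltier and Vauchelet reduced the optimal release of *Wolbachia*-infected mosquitoes in a heterogeneous habitat to a one-dimensional problem, neglecting mobility. We show that, unless P = NP, no efficient method can replace this reduction once mobility is restored. We work with their scalar equation on a square, with a pointwise cap on the releases and a horizon proportional to the side of the square. We assume that the infection shortens life and can spread in a homogeneous habitat. It is then NP-hard to decide whether the best release replaces almost all of the population or almost none of it. This holds for instantaneous and for time-distributed releases, with carrying capacities whose contrast and derivatives are bounded by a fixed large constant. The proof constructs landscapes in which the stock needed for replacement measures the minimum vertex cover of a given planar graph.

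## 1. Introduction

*Aedes* mosquitoes carrying the bacterium *Wolbachia* are poor vectors of dengue. Because of cytoplasmic incompatibility, the infection maintains itself once its frequency exceeds a threshold. A limited stock of infected insects can therefore transform a whole population, if it is released in the right places. For a homogeneous habitat, the choice of these places has been studied in, e.g., [7, 12].

Almeida, Bellver-Arnau, Peltier and Vauchelet [1] introduced a space-dependent carrying capacity $K$ into this question. Let $p(t,x)$ be the proportion of infected mosquitoes produced by a release $u$ of total mass $|u|$. Their problem is

$$
\boxed{\ \inf\big\{J(u):\ 0\le u\le M,\ |u|\le C\big\},\qquad J(u)=\int_\Omega K(x)^2\,(1-p(T,x))^2\,dx.\ }\tag{$\mathcal P$}
$$

They treat it without diffusion, under a hypothesis on the parameters. For short horizons, the optimal release at $x$ is determined by $K(x)$ and one multiplier. For long horizons, they obtain a one-dimensional optimization problem, whatever the dimension of $\Omega$. They leave the case of mobile mosquitoes for future work. How much of this tractability can survive?

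We prove that, in the worst case, essentially none of it does. Let $\Omega$ be a square, let the parameters satisfy assumption (2) below, and fix $\alpha<1$. Theorem 4.1 states that, unless P = NP, no polynomial-time algorithm distinguishes

$$
\inf J\le|\Omega|^{-\alpha}J(0)\qquad\text{from}\qquad \inf J\ge(1-|\Omega|^{-\alpha})\,J(0).
$$

Nor can such an algorithm, in the first case, always find a release that does appreciably better than no release. Here $T$ is proportional to the side of $\Omega$, and $\ln K$ is bounded in $C^2$ by a large constant. The biological parameters used in the simulations of [1] satisfy (2).

The proof has two analytic ingredients.

The first is a feature of the equation in [1]: it contains a reaction term proportional to $\Delta K/K$. On a sufficiently steep slope of $\ln K$, this term gives the advantage to the wild population. We use it to build a passage that the infection crosses only if it arrives from two sources.

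The second is an estimate of the time needed to resolve a release whose mass differs by $\varepsilon$ from the critical mass $m_*$. This time is $O(\ln(1/\varepsilon))$ (Proposition 3.6). It allows us to count successful releases exactly, although neither $m_*$ nor the optimal profile is known.

Several earlier ideas are used. Blocking by a gradient of population density is studied in [4, 14]. The closest analytic work is that of Latrach, Vauchelet and Zaag [11], who derive the uncontrolled equation with the term $\Delta K/K$ and construct barriers in one dimension. Our subsolutions are of Fife–McLeod type [8], used in a slowly varying medium as in [3]. Sharp thresholds were proved in [18, 15], and Nadin [13] uses the instability of threshold solutions to study releases of minimal mass. We need a rate that is uniform over all releases.

Logic gates have been built from waves in excitable media [17]. Placing a large reward behind a conjunction is the device by which Kempe, Kleinberg and Tardos [10] proved inapproximability for threshold models on graphs. We know of no earlier hardness result for the reaction–diffusion release problem.

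Section 2 presents the model. In Section 3 we construct the landscapes and determine the stock they require, without any complexity assumption. Section 4 deduces the hardness result, and Section 5 discusses its scope. A combinatorial lemma is proved in the appendix.

## 2. The mathematical model

### 2.1 The starting point: a scalar equation with diffusion

We normalize the wild birth rate to $1$ and choose the unit of length so that the diffusion coefficient is $1$. The high-fertility model of [1] reads

$$
\partial_tp=\Delta p+\mathbf b\cdot\nabla p+f(p)-V\psi(p)+\frac uK\,g(p),\qquad \mathbf b=2\frac{\nabla K}K,\quad V=\frac{\Delta K}K,\tag{1}
$$

with Neumann boundary conditions. With $N(p)=(1-p)(1-s_hp)+b_2^0p$, the nonlinearities are

$$
f=\frac{d_2s_h\,p(1-p)(p-\theta)}{N},\qquad g=\frac{(1-p)(1-s_hp)}{N},\qquad \psi=\frac{p(1-p)(b_2^0-1+s_hp)}{N},
$$

where $\theta=(1-b_2^0d_1/d_2)/s_h$. The function $g$ decreases from $1$ to $0$, and solutions satisfy $0\le p\le1$.

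We treat the two kinds of releases considered in [1]. One of the two is fixed throughout.

- A *distributed* release is a function $u(t,x)\in[0,M]$. Then $p(0,\cdot)=0$ and $|u|=\iint u$.
- An *instantaneous* release is a function $u(x)\in[0,M]$. Then the last term of (1) is absent, $p(0,\cdot)=G^{-1}(u/K)$ with $G(p)=\int_0^p1/g$, and $|u|=\int u$. Note that $G^{-1}(z)\le z$.

Our standing assumption is

$$
0<d_1<d_2,\qquad 0<b_2^0\le1,\qquad 0<s_h\le1,\qquad \int_0^1f>0.\tag{2}
$$

The last condition means that the infection can invade a homogeneous habitat. Since $N(p)-N(1-p)=(1-b_2^0)(1-2p)$, it holds whenever $\theta<1/2$. Table 1 of [1] has $d_1=0.27$, $d_2=0.3$ and $\theta=19/90$.

Multiplying $K$, $u$, $M$ and $C$ by a common factor changes neither $p$ nor $J/J(0)$. We may therefore fix $M$ as large as we wish, and we shall construct landscapes with $\min K=1$.

### 2.2 Front speeds

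The total reaction in (1) is

$$
F_V(p):=f(p)-V\psi(p)=\frac{p(1-p)}{N(p)}\Big[(d_2-V)(s_hp-1)+b_2^0(d_1-V)\Big].
$$

The bracket is affine in $p$ and in $V$. At $p=0$ it is negative for all $V\le d_1$. At $p=1$ it is positive for $V=0$ and vanishes at some $V_1\in(0,d_1]$.

Hence, for $V<V_1$, the function $F_V$ is bistable with $F_V'(0)<0$ and $F_V'(1)<0$. Moreover $F_{V_1}<0$ on $(0,1)$. The affine function $V\mapsto\int_0^1F_V$ therefore vanishes at some $V_0\in(0,V_1)$.

By the classical theory [2, 8], each $V<V_1$ gives an increasing wave

$$
U''-c(V)U'+F_V(U)=0,\qquad U(-\infty)=0,\quad U(+\infty)=1,
$$

for which $U(1-U)/U'$ is bounded. The speed $c(V)$ is continuous and has the sign of $V_0-V$.

Given a smooth *relief* $\phi$ with $\sup|\nabla\phi|^2<V_1$ and a large number $R$, we consider carrying capacities such that

$$
\big|\mathbf b(x)-2\nabla\phi(x/R)\big|+\big|V(x)-|\nabla\phi(x/R)|^2\big|\le R^{-1/2}.\tag{3}
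$$

The model case is $\ln K(x)=R\phi(x/R)$. At the point $X=x/R$, the states $1$ and $0$ are expected to advance in a direction $\nu$ with the respective speeds

$$
H_1(X,\nu)=c(|\nabla\phi|^2)-2\nabla\phi\cdot\nu,\qquad H_0(X,\nu)=-c(|\nabla\phi|^2)-2\nabla\phi\cdot\nu .
$$

### 2.3 The combinatorial problem to be encoded

A *network* is a connected planar bipartite multigraph whose nodes are *islands* and *gates*. Each gate has two input edges and one output edge. Some islands are *sites*, and one other island is the *mainland*.

Given a set $S$ of sites, we switch on the islands of $S$ and then apply the following rule repeatedly: if both inputs of a gate are on, its output is switched on. We call $S$ *sufficient* if the mainland is eventually on. We assume that a sufficient set exists. The *weight* $k$ of the network is the least size of such a set.

**Lemma 2.1.** *Computing the weight of a network is NP-hard.*

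The proof, a reduction from planar vertex cover, is in the appendix.

## 3. Analysis of the optimal problem

The letter $A$ denotes positive constants that may change from line to line. They never depend on the network, the domain, the horizon or the release. We fix $\theta_0,\kappa\in(0,1)$ such that $f'\le-\kappa$ on $[0,3\theta_0]\cup[1-3\theta_0,1]$. In particular $3\theta_0<\theta$.

### 3.1 Preliminaries

The first lemma gives a local meaning to $H_0$ and $H_1$.

**Lemma 3.1.** *Let $j\in\{0,1\}$, let $B$ be an open disc, and let $X^*\in\partial B$ have outer normal $\nu$ with $H_j(X^*,\nu)>0$. There are a compact set $E\subset B$, an open neighbourhood $O$ of $X^*$ and $\tau_0>0$ such that the following holds for every small $\delta>0$ and every $R\ge R_0(\delta)$.*

*Let $p$ solve (1), with (3). If $j=0$, assume also that $K\ge R$ on $B(RX^*,R)$. Suppose that $|p-j|\le\delta$ on $[t_0,t_1]\times RE$. Then:*

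1. *$|p-j|\le\delta/2$ on $[t_0+\tau_0R,t_1]\times RO$.*
2. *If moreover $|p(t_0,\cdot)-j|\le\delta/4$ on $B(RX^*,R)$, then $|p-j|\le\delta/2$ on $[t_0,t_1]\times RO$.*

**Proof.** Set $q=1-|p-j|$ and $V^*=|\nabla\phi(X^*)|^2$. For $j=1$, let $F=F_{V^*}$ and $\tilde\psi=\psi$. For $j=0$, let $F(q)=-F_{V^*}(1-q)$ and $\tilde\psi(q)=-\psi(1-q)$. In both cases, on $B(RX^*,R)$,

$$
\mathcal Lq:=\Delta q+\mathbf b\cdot\nabla q+F(q)-(V-V^*)\tilde\psi(q)-M/R-\partial_tq\le0 .
$$

Let $U$ be the increasing wave of $F$ and $c$ its speed, which equals $c(V^*)$ if $j=1$ and $-c(V^*)$ if $j=0$. Put $4v=H_j(X^*,\nu)=c-2\nabla\phi(X^*)\cdot\nu$.

Choose a closed disc $\bar B(Y,\rho)\subset B\cup\{X^*\}$ passing through $X^*$. Let $O'=B(X^*,r)$, where $r<\min(1,\rho/2)$ will be fixed below. For $\zeta\in(0,r)$ small, the compact set

$$
E=\bar B(Y,\rho-\zeta)\cup\big(\partial O'\cap\bar B(Y,\rho+3\zeta)\big)
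$$

lies in $B$. Let $O=B(X^*,\zeta/2)$. Take a smooth function $\omega$ with values in $[1/4,1]$, equal to $1/4$ on $O$ and to $1$ outside $B(X^*,\zeta)$. For a function $\xi(t)$ with $0\le\xi'\le v$, set

$$
\underline q(t,x)=U\big(\xi(t)-|x-RY|\big)-\delta\,\omega(x/R).
$$

On $[0,1]$ we have $-F'(s)\ge2\kappa'-As(1-s)$ for some $\kappa'>0$, and $|\tilde\psi(s)|\le As(1-s)$. Also $U(1-U)\le AU'$. For small $\delta$, wherever $\underline q>0$, it follows that

$$
F(\underline q)-F(U)\ge\kappa'\delta/4-A\delta U',\qquad|\tilde\psi(\underline q)|\le A(U'+\delta).
$$

Put $r'=r+R^{-1/2}$. At such points of $RO'$, the wave equation and (3) give

$$
\mathcal L\underline q\ge(3v-Ar'-A\delta)\,U'+(\kappa'/4-Ar')\,\delta-O(1/R),
$$

with $A$ independent of $r$, $\zeta$, $\delta$ and $R$. This is positive if we fix $r$ small, then take $\delta$ small and $R$ large.

For the first statement, take $\xi(t)=\min\{R(\rho-2\zeta)+v(t-t_0),\,R(\rho+2\zeta)\}$. Consider the parabolic boundary of $[t_0,t_1]\times RO'$.

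- At its points in $RE$ we have $\omega=1$, so $\underline q\le1-\delta\le q$.
- At its other points, $\underline q\le U(-R\zeta)-\delta/4<0$.

By comparison, $q\ge\underline q$. For $t\ge t_0+4\zeta R/v$ and $x\in RO$, this gives $q\ge U(R\zeta)-\delta/4\ge1-\delta/2$.

For the second statement, take $\xi\equiv R(\rho+2\zeta)$. The lateral boundary is treated as before, and $\underline q\le1-\delta/4\le q$ at time $t_0$. ∎

The second lemma says that errors are amplified only during the times when the dynamics is not contracting.

**Lemma 3.2.** *Let $\ell\ge1$ and $|\mathbf b|\le1$. Let $\lambda(t)$ equal $\|f'\|_\infty$ on a set of measure at most $a$, and $-\kappa$ elsewhere. Suppose that $w\le1$ satisfies, wherever it is positive in $(0,t_1]\times B(x_0,\ell/4)$,*

$$
\partial_tw\le\Delta w+\mathbf b\cdot\nabla w+\lambda(t)w+A_0\ell^{-1}(1+t^{-1/2}).
$$

*Then $w(t_1,x_0)\le Ae^{Aa}\big(\ell^{-1}+e^{-\kappa t_1}\sup w_+(0,\cdot)\big)$, where $A$ may depend on $A_0$.*

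**Proof.** Let $y_2'=\lambda_+y_2$ with $y_2(0)=1$. Let

$$
y_1'=\lambda y_1+\ell^{-1}\big(A_0(1+t^{-1/2})+72y_2\big),\qquad y_1(0)=\sup w_+(0,\cdot).
$$

Then $y_1+16y_2|x-x_0|^2/\ell^2$ is a supersolution, and it dominates $w$ on the parabolic boundary. We conclude using $y_2\le e^{Aa}$ and $\exp\int_s^t\lambda\le e^{Aa-\kappa(t-s)}$. ∎

### 3.2 Construction of the landscape

Choose slopes $\sigma_\pm=\sqrt{V_0\pm\gamma}$, with $\gamma>0$ so small that

$$
\sigma_+^2<V_1,\qquad |c(V)|<\sigma_-\quad\text{for }|V-V_0|\le\gamma.\tag{4}
$$

Fix a smooth function $h$ with $h=0$ on $(-\infty,-1]$, $h=1$ on $[1,\infty)$ and $0\le h'\le1=h'(0)$.

**Islands.** Away from the gates, an island is a smooth region, near which the relief is $\phi=\sigma_-h(d)$. Here $d$ is the signed distance to the coast, positive inside. The set $\{d>1\}$ is the flat *top* of the island. Between the islands $\phi=0$. A *causeway* is a part of an island of width $4$. Its cross-section is $\sigma_-\varrho$, where $\varrho(s)=h(2-|s|)$.

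**Gates.** Take $\Theta\in C_c^\infty(-2,2)$ with values in $[0,\pi/2]$, equal to $\pi/2$ on $[-1,1]$. Take $\chi\in C_c^\infty((-2,2)^2)$ with values in $[0,1]$, equal to $1$ on $[-1,1]^2$. For a large $\Lambda$, put $\vartheta(X_2)=\Theta(X_2/\Lambda)$ and

$$
\phi(X)=\sigma_-\cos\vartheta(X_2)\,\varrho_\pm(X_1)-\sigma_+\,\chi(X/\Lambda^2)\int_{-\infty}^{X_2}\sin\vartheta .
$$

For $X_2<0$ we use $\varrho_-(s)=\varrho(s-4)+\varrho(s+4)$, and for $X_2\ge0$ we use $\varrho_+=\varrho$.

Thus two input causeways arrive from $X_2<0$ and fade into a plane slope, which occupies $|X_2|\le\Lambda$. The output causeway emerges at the foot of this slope. Outside $[-2\Lambda^2,2\Lambda^2]^2$ the relief is that of three ordinary causeways. Uniformly in $X$,

$$
\nabla\phi=\big(\sigma_-\cos\vartheta\;\varrho_\pm'(X_1),\ -\sigma_+\chi\sin\vartheta\big)+O(1/\Lambda).\tag{5}
$$

The squared length of the main term is at most $V_0-\gamma\cos2\vartheta$, with equality on the coasts. In particular $\sup|\nabla\phi|^2<V_1$ for large $\Lambda$.

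**Layout.** Consider a network with at most $n$ nodes, and an integer $\ell$ that will be a fixed power of $n$. Replace each island by a tree of maximum degree $3$, with one extra leaf for each site and for the mainland. The resulting plane graph has an orthogonal grid drawing of polynomial size, computable in polynomial time, with the mainland leaf on the outer face [16].

Refine the grid by a factor of order $\ell$, and make the following substitutions.

- Edges and branch points become causeways and junctions.
- Each gate becomes a copy of the relief above, with its three causeways bent towards the corresponding edges.
- Each site leaf becomes a square plateau whose top contains a disc of radius $4\ell$.
- The mainland leaf is joined by a causeway to the exterior of a square surrounding the drawing. This exterior is the plateau of the mainland.

All corners are rounded in a fixed way, with small curvature. The relief is then made of square tiles of a fixed integer side, taken from a finite list that is independent of the network and of $\ell$. It is constant outside a square of side polynomial in $n$.

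Call *step* a pair $(E,O)$ given by Lemma 3.1 with $j=1$. A compact set is *reached* from a set $P$ in $m$ steps if it is covered by $P\cup O_1\cup\dots\cup O_m$, where $E_i\subset P\cup O_1\cup\dots\cup O_{i-1}$ for each $i$.

**Lemma 3.3.** *If $\Lambda$ is large enough, the following holds for every set $S$ of sites.*

1. *If $S$ is not sufficient, there is a closed set $Z$ with smooth compact boundary on which $H_0(X,\nu)>0$, where $\nu$ is the outer normal. It contains the plateaus of the mainland and of the sites that remain off, and it does not meet the other plateaus. In each tile, $Z$ has one of finitely many shapes.*
2. *If $S$ is sufficient, every flat tile of the mainland is reached from the unit discs at the centres of the plateaus of $S$. Up to rigid motions, the steps belong to a fixed finite list, and a bounded number of them is used for each tile crossed.*

**Proof.** *First statement.* On a coast inside a gate, (5) gives, as $\Lambda\to\infty$,

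$$
H_0=-c(V_0-\gamma\cos2\vartheta)+2\sigma_-\cos\vartheta+o(1).
$$

For $\vartheta\le\pi/4$ the main term exceeds $(\sqrt2-1)\sigma_-$, by (4). For $\vartheta>\pi/4$ it is positive because $c<0$ there. So it has a positive minimum on $[0,\pi/2]$. Ordinary coasts correspond to $\vartheta=0$.

On the plane slope we have $\nabla\phi=(0,-\sigma_+)$, and hence

$$
H_0=|c(\sigma_+^2)|+2\sigma_+\nu_2.\tag{6}
$$

Outside the slopes, let $Z$ be the union of the islands that remain off. On the slopes we complete it as follows.

- If the output of a gate is off, so is at least one input. Join one such input to the output by a strip $|X_1-\beta(X_2/\Lambda)|\le2$. Here $\beta$ is a fixed smooth function, equal to $\pm4$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. On its sides, $\nu_2=O(1/\Lambda)$.
- End every other input that is off by a smooth convex cap in $-\Lambda<X_2<0$. On the cap, $\nu_2\ge0$.

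In both cases (6) is positive for large $\Lambda$.

*Second statement.* Work in a bounded open window, starting from one or two closed discs. Let $\mathcal I$ be the open set of points having a neighbourhood that is reached by steps inside the window. Every compact subset of $\mathcal I$ is reached. Lemma 3.1 therefore gives the rule

$$
B\subset\mathcal I,\quad X^*\in\partial B,\quad H_1(X^*,\nu)>0\quad\Longrightarrow\quad X^*\in\mathcal I,\tag{7}
$$

for every open disc $B$ and every $X^*$ in the window.

Suppose that $H_1>0$ in all directions on a connected open set that meets $\mathcal I$. Then this set lies in $\mathcal I$. Otherwise a disc contained in $\mathcal I$ would touch the complement of $\mathcal I$ within the set, contradicting (7). Since $c(0)>0$, this applies to flat regions, and in particular to the tops.

Now let $\mathcal I$ contain the tops of both inputs of a gate in $X_2<-2\Lambda$. On the circles with centres $(\pm4,-3\Lambda)$ and radius less than $5$, we have $c>0$ and $\nabla\phi\cdot\nu\le0$. Increasing the radius and using (7), we find that both open discs of radius $5$ lie in $\mathcal I$. They meet the flat regions $\{|X_1|>7,\ X_2<-2\Lambda\}$. Hence $\mathcal I$ contains the segment $\{X_2=-3\Lambda,\ |X_1|\le\Lambda^2\}$.

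On $[-\Lambda^2,\Lambda^2]^2$, for $\nu=(0,1)+O(1/\Lambda)$, formula (5) gives

$$
H_1=c(V')+2\sigma_+\sin\vartheta+o(1)\qquad\text{for some }V'\in[0,\,V_0-\gamma\cos2\vartheta].
$$

For $\vartheta<\pi/4$ we have $c(V')>0$. For $\vartheta\ge\pi/4$ the main term exceeds $\sqrt2\sigma_+-\sigma_-$. By compactness, $H_1>0$ for large $\Lambda$.

We now sweep with the sets

$$
P_s=\{-3\Lambda\le X_2\le s-7X_1^2/\Lambda^3\},\qquad -3\Lambda\le s\le3\Lambda .
$$

They lie in $[-\Lambda^2,\Lambda^2]^2$, and their bases lie in $\mathcal I$. Their arcs have normal $(0,1)+O(1/\Lambda)$. At a first value of $s$ with $P_s\not\subset\mathcal I$, a small interior disc tangent to the arc would contradict (7). So $(0,3\Lambda)\in\mathcal I$. On the top of the output, $\nabla\phi=O(1/\Lambda)$ for $X_2>2\Lambda$, so this top lies in $\mathcal I$ too.

Finally, mark a disc on each piece of top in each tile. We have shown how to pass from a marked disc to an adjacent one, how to cross a gate, and how to cover a flat tile. There are finitely many such local configurations, and we fix one chain of steps for each. Following the switching rule gives the result. ∎

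We fix $\Lambda$. Lemma 3.1 will be used only for finitely many configurations: the steps above, a finite cover of each possible piece of $\partial Z$, and a finite cover of a unit circle in a flat region. In the second case we use discs $B\subset Z$ of radius at most $1$.

We fix $\delta\le\theta_0$ small, and then an integer $R$ large, so that the lemma applies to all of them. We also require that:

- $M/R\le\kappa\delta/4$;
- $F_V(\delta/2)+M/R<0$ for $-1\le V\le V_1$;
- in the homogeneous plane, a solution exceeding $1-\delta/8$ on a disc of radius $2R$ tends to $1$ locally uniformly.

The last requirement can be met because, when $\int_0^1f>0$, data exceeding a level above $\theta$ on a sufficiently large disc invade [2].

**The carrying capacity.** Let $z_i$ be the centre of the $i$-th site plateau, in the variable $x=RX$. Choose a constant $\phi_0$ such that $\phi+\phi_0\ge1$ and $\sigma_-+\phi_0$ is an integer. Choose a $C^3$ cutoff $\beta_0$ with values in $[0,1]$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,2/3)$. We dig a wide hollow in each site by setting

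$$
\ln K(x)=R\big(\phi(x/R)+\phi_0\big)\Big(1-\sum_i\beta_0\big((x-z_i)/\ell\big)\Big).
$$

For $R$ large and $\ell\ge R^2$, condition (3) holds with room to spare, and

$$
\begin{gathered}
\|\ln K\|_{C^2}\le A,\qquad V<V_1\le d_1,\qquad K\ge1,\qquad K\ge R\ \text{ outside }\textstyle\bigcup_iB(z_i,\ell),\\
K=1\ \text{ on }B(z_i,\ell/3),\qquad |\mathbf b|+|V|\le A/\ell\ \text{ on }B(z_i,3\ell).
\end{gathered}\tag{8}
$$

Moreover $K$ is constant outside a square $Q$ of side $L_0\le n^A$. We take for $\Omega$ a concentric square of integer side $L\ge L_0^2$.

To give $K$ a finite description, replace $\ln K$ by the bicubic B-spline whose coefficients are its values on a fixed fine grid. This operation preserves local constants and local lower bounds. It changes each derivative of order at most two by $O(\text{mesh})$ times a local bound on the next derivative. So (3) and (8) persist.

Outside the hollows only finitely many coefficients occur, and the irrational ones are rounded once and for all. Inside the hollows the coefficients are rational if $\beta_0$ is piecewise polynomial in $|x|^2$ with rational coefficients. Thus $K$ is computable in time polynomial in $L$.

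### 3.3 Study of the critical mass

In this subsection $K\equiv1$, the domain is $\mathbb R^2$, and $t$ ranges over $[0,\infty)$. We use the following terms.

- A release *fails* if $\sup p(t,\cdot)\to0$.
- A time $t$ is *active* if $\sup p(t,\cdot)>\theta_0$.
- The solution *ignites* at time $t$ if $p(t,\cdot)>1-\delta/8$ on some closed disc of radius $2R$. The release then does not fail.

The critical mass is

$$
m_*=\inf\{|u|:\ 0\le u\le M,\ u\text{ does not fail}\}.
$$

We take $M$ so large that the uniform release $u=M$, maintained for unit time in the distributed case, raises $p$ above $\theta$. Its restriction to a large disc then invades [2], so $m_*<\infty$.

**Lemma 3.4.** *We have $m_*>0$. Let $u$ have finite mass.*

1. *If $u$ does not fail, all large times are active, and there is a least $s\in(0,1]$ such that $su$ does not fail.*
2. *If $su$ fails for every $s<1$, then $\int_1^\infty\!\int_{\mathbb R^2}(\partial_tp)^2\le A|u|$.*

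**Proof.** Suppose that $\sup p(t_0,\cdot)\le2\theta_0$, and let $m'$ be the mass released after $t_0$. As long as $p\le3\theta_0$, we have $f(p)\le-\kappa p$. In Duhamel's formula, use the bound $u\le M$ on the last $\sqrt{m'}$ units of time, and the $L^1$–$L^\infty$ heat estimate before. This gives

$$
\sup p(t,\cdot)\le e^{-\kappa(t-t_0)}\sup p(t_0,\cdot)+A\sqrt{m'} .
$$

If $m'$ is small, $p$ stays below $3\theta_0$. Restarting the estimate at later times shows that the release fails.

This criterion gives $m_*>0$; in the instantaneous case we also use $\sup p(1,\cdot)\le A|u|$. It shows that a release with arbitrarily late inactive times fails. Together with continuous dependence, it shows that $\{s: su\text{ fails}\}$ is open. This proves the first statement.

The energy $\mathcal E=\int\big(\frac12|\nabla p|^2-\int_0^pf\big)$ satisfies $\mathcal E(1)\le A|u|$, by the $L^2$ theory. Moreover

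$$
\mathcal E'\le-\tfrac12\int(\partial_tp)^2+\tfrac M2\int u(t,\cdot),
$$

without the last term in the instantaneous case. If the release fails, then $\mathcal E\ge0$ for large $t$. This gives the second statement for failing releases. We conclude by letting $s\uparrow1$ and using weak lower semicontinuity. ∎

We next collect some facts on steady states. A solution of $\Delta W+f(W)=0$ is *stable* if $\int(|\nabla\varphi|^2-f'(W)\varphi^2)\ge0$ for all $\varphi\in C_c^\infty$. We use the following theorem [5, 6]: *a bounded stable solution in $\mathbb R^2$ is constant, or is a strictly monotone function of one linear coordinate.*

A monotone solution with values in $[0,1]$ would join two zeros of $f$ at which $\int_0^pf$ has the same value. This is impossible, since $\int_0^\theta f<0<\int_0^1f$. The constant $\theta$ is unstable. So $0$ and $1$ are the only stable solutions with values in $[0,1]$.

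Let $\mathcal W$ be the set of steady states $0\le W\le1$ with $W(0)\ge\theta_0$. Let $\mathcal W'\subset\mathcal W$ consist of those with $\min_{\bar B(0,2R)}W\le1-\delta/8$. Both sets are compact for locally uniform convergence. Each $W\in\mathcal W$ has $\sup W\ge\theta$, and each $W\in\mathcal W'$ is unstable. Hence there are $\rho_1,\mu>0$ such that:

- **(W1)** $\max_{\bar B(0,\rho_1)}W>2\theta_0$ for all $W\in\mathcal W$.
- **(W2)** For all $W\in\mathcal W'$, the largest Dirichlet eigenvalue of $\Delta+f'(W)$ in $B(0,\rho_1)$ is at least $\mu$.

We also have:

- **(W3)** If $W\in\mathcal W'$ and $W\le q_0\le1$ with $q_0\not\equiv W$, the uncontrolled solution $q$ starting from $q_0$ tends to $1$ locally uniformly.

Indeed, let $\varphi\ge0$ be the eigenfunction in (W2), extended by zero. For small $s>0$, the function $W+s\varphi$ is a subsolution and lies below $q(1,\cdot)$. The solution starting from it increases strictly to a steady state $W_\infty>0$. If $W_\infty$ were unstable, subtracting from it a small multiple of a Dirichlet eigenfunction would give a supersolution lying above this increasing solution, which is impossible. So $W_\infty=1$.

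The next lemma says that an almost stationary active solution doubles every positive perturbation. In (9), $u$ is read as $0$ in the instantaneous case.

**Lemma 3.5.** *There are $\tau\ge4$ and $\tau',\eta>0$ with the following property. Let $t\ge\tau$, and suppose that*

$$
\int_{t-1}^{t+\tau}\!\int_{\mathbb R^2}\big((\partial_tp)^2+u\big)\le\eta.\tag{9}
$$

*Suppose also that $p(s,y)>\theta_0$ for some $y$ and some $s\in[t,t+\tau]$. Then:*

1. *$\max_{\bar B(y,\rho_1)}p(s',\cdot)>\theta_0$ for every $s'\in[t,t+\tau]$.*
2. *Let $\tilde p\ge p$ be produced by a release that agrees with $u$ after time $t-1$. If $\tilde p$ does not ignite during $[t,t+\tau']$, then $w=\tilde p-p$ satisfies $w(t+\tau,y)\ge2w(t,x)$ for all $x\in\bar B(y,\rho_1)$.*

**Proof.** Translate so that $t=0$ and $y=0$. The function $w$ solves a linear heat equation whose potential is bounded by $\|f'\|_\infty+M\|g'\|_\infty$. For nonnegative solutions of such equations, Harnack's inequality gives a constant $A_H$ such that

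$$
\max_{\bar B(0,\rho_1)}w(s,\cdot)\le A_H\min_{\bar B(0,\rho_1)}w(s+1,\cdot)\qquad(s\ge0).
$$

Choose $\tau\ge4$ with $e^{\mu(\tau-2)}>2A_H^2$.

Suppose that the lemma is false for $\eta=1/i$ and $\tau'=i$, for every integer $i$. By parabolic estimates and (9), a subsequence of the corresponding solutions $p_i$ converges to some $W\in\mathcal W$, locally uniformly on $[-1,\tau]\times\mathbb R^2$. By (W1), the first statement holds for large $i$.

So the second statement fails, at points $x_i\to x$. Since $\tilde p_i\ge p_i$ does not ignite at time $0$, we have $W\in\mathcal W'$.

Suppose that $w_i(0,x_i)\not\to0$. Then a subsequence of $\tilde p_i(0,\cdot)$ converges locally uniformly to some $q_0$ as in (W3). The solution starting from $q_0$ ignites at a finite time. By continuous dependence and comparison, so does $\tilde p_i$ at the same time, for large $i$. This is a contradiction.

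Hence $w_i(0,x_i)\to0$. The functions $v_i=w_i/w_i(0,x_i)$ satisfy $v_i(\tau,0)<2$. By Harnack's inequality they are locally bounded in $(-1,\tau)\times\mathbb R^2$, so $w_i\to0$ there. Since $u_i\to0$ in $L^1$, a subsequence of $v_i$ converges to a nonnegative solution of

$$
\partial_tv=\Delta v+f'(W)v,\qquad v(0,x)=1,\qquad\max_{\bar B(0,\rho_1)}v(\tau-1,\cdot)\le2A_H .
$$

But $v(1,\cdot)\ge1/A_H$ on $B(0,\rho_1)$. Comparison with the eigenfunction in (W2) shows that the last maximum is at least $e^{\mu(\tau-2)}/A_H$. This contradicts the choice of $\tau$. ∎

**Proposition 3.6.** *Let $0<\varepsilon<\min(1/2,m_*)$.*

1. *If $|u|\le m_*-\varepsilon$, the set of active times has measure at most $A\ln(1/\varepsilon)$.*
2. *Some release of mass at most $m_*+\varepsilon$ ignites at a time $t^*$ such that the active times in $[0,t^*]$ have measure at most $A\ln(1/\varepsilon)$. In the instantaneous case, $t^*\le A\ln(1/\varepsilon)$.*

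**Proof.** We prove the following claim.

*Let $|u|\le2m_*$ and $\int_1^\infty\!\int(\partial_tp)^2\le A$. If the active times have measure larger than $A'\ln(1/\varepsilon)$, for a suitable constant $A'$, then adding a mass at most $\varepsilon/2$ produces ignition, with the time bounds of the second statement.*

The first statement follows from the claim. Indeed, a release of mass at most $m_*-\varepsilon$ satisfies the dissipation bound by Lemma 3.4, and it still fails after the addition.

For the second statement, take a release of mass at most $m_*+\varepsilon/2$ that does not fail. By Lemma 3.4, the claim applies to its least multiple that does not fail.

**A long run of active intervals.** Call $I_j=[j\tau,(j+1)\tau]$ *quiet* if $j\ge1$ and (9) holds with $t=j\tau$. The number of other intervals is bounded by a constant $N_0$. The quiet intervals therefore form at most $N_0$ runs of consecutive intervals. By Lemma 3.5, each run is entirely active or entirely inactive.

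Let $m$ be an integer, and suppose that the active times have measure larger than $N_0(m+1)\tau$. Then some active run has at least $m$ intervals. Let $I_j,\dots,I_{j+m-1}$ be the beginning of the first such run. The active times before $j\tau$ have measure at most $N_0(m+1)\tau$.

Going backwards with Lemma 3.5, choose points $x_j,\dots,x_{j+m}$ such that

$$
p(i\tau,x_i)>\theta_0,\qquad|x_i-x_{i+1}|\le\rho_1.
$$

Define $\rho_2$ by $M\pi\rho_2^2=4m_*$, and set

$$
\tilde u=u+\frac{\varepsilon}{8m_*}(M-u)\mathbf 1_{\mathcal C},
$$

where $\mathcal C$ is a set of measure $\pi\rho_2^2$ specified below. Then $\tilde u\le M$, and the added mass lies in $[\varepsilon/4,\varepsilon/2]$. Put $w=\tilde p-p$, and suppose that $\tilde p$ does not ignite up to time $(j+m)\tau+\tau'$.

**Distributed releases.** Take $\mathcal C=[j\tau-2,j\tau-1]\times B(x_j,\rho_2)$. Since $p$ does not ignite at time $j\tau-3$, we have $1-p\ge\delta/8$ at some point of $\bar B(x_j,2R)$ at that time. The function $1-p$ solves a linear heat equation with bounded potential. Harnack's inequality thus gives $g(p)\ge1/A$ on $\mathcal C$.

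The equation for $w$ has a bounded potential and the source $(\tilde u-u)g(p)$. Hence $w(j\tau,x_j)\ge\varepsilon/A$.

**Instantaneous releases.** Every time before an active time is active, so $j\tau\le N_0(m+1)\tau$. We continue the sequence $x_i$ back to $i=1$, using Lemma 3.5 on the quiet intervals.

On the other intervals we can take $|x_i-x_{i+1}|\le A$. Indeed, if $p(i\tau,\cdot)\le\theta_0$ on a sufficiently large disc, then $p((i+1)\tau,\cdot)<\theta_0$ at its centre, because $f(\theta_0)<0$.

Take $\mathcal C=B(x_1,\rho_2)$. Since $(G^{-1})'$ is bounded below on $[0,M]$, we get $w(\tau,x_1)\ge\varepsilon/A$. The value $w(i\tau,x_i)$ at least doubles across each quiet interval. By Harnack's inequality, it loses at most a constant factor across each of the other intervals, of which there are at most $N_0$. So again $w(j\tau,x_j)\ge\varepsilon/A$.

**Conclusion.** In both cases, Lemma 3.5 gives

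$$
1\ge w\big((j+m)\tau,x_{j+m}\big)\ge2^m\varepsilon/A .
$$

This is false for $m=\lceil\log_2(A/\varepsilon)\rceil+1$. For this $m$, the solution $\tilde p$ therefore ignites by time $(j+m)\tau+\tau'$. In the distributed case $\tilde p=p$ before time $j\tau-2$, so the required time bounds hold in both cases. ∎

We now return to the landscape. Let $n$ be large and put $\varepsilon=n^{-2}$. Let $a=A\ln(1/\varepsilon)$ be the bound in Proposition 3.6. We choose for $\ell$ a power of $n$ so large that $\ell\ge a$ and

$$
Ae^{Aa}\big(\ell^{-1}+e^{-\kappa\ell}\big)\le\delta/8,\tag{10}
$$

where $A$ is the constant arising from Lemma 3.2 in the applications below. A fixed power suffices because $a$ is logarithmic in $n$. This completes the definition of $K$.

### 3.4 The case $C>km_*$

**Theorem 3.7.** *Assume (2). Consider the landscape associated with a network of weight $k$ and at most $n$ nodes, with $n$ large. If $C\ge km_*+1/n$ and $T\ge AL$, then some admissible release satisfies $J(u)\le AL_0^2$.*

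**Proof.** Let $S$ be a sufficient set of size $k$, and let $i\in S$. Translate the release $\tilde u$ of Proposition 3.6 so that its solution $\tilde p$ ignites on $\bar B(z_i,2R)$. Put $t_0=\max(0,t^*-\ell)$, which is $0$ in the instantaneous case.

In $B(z_i,\ell/3)$, perform the part of $\tilde u$ between the times $t_0$ and $t^*$, shifted to start at time $0$. Release nothing outside these $k$ discs. The total mass is at most $k(m_*+\varepsilon)\le C$.

**Ignition.** On $B(z_i,\ell/3)$ we have $K=1$. Since $g$ is decreasing, $w=\tilde p(t_0+\cdot,\cdot)-p$ satisfies $\partial_tw\le\Delta w+\lambda w$ wherever it is positive. Here $\lambda=-\kappa$ at the inactive times of $\tilde p$, and $\lambda=\|f'\|_\infty$ otherwise.

Put $t_1=t^*-t_0\le\ell$. Either $w(0,\cdot)=0$ or $t_1=\ell$. In both cases, Lemma 3.2 and (10) give $p(t_1,\cdot)\ge1-\delta/4$ on $\bar B(z_i,2R)$.

**Persistence.** As long as $p\ge1-\delta$ on $\bar B(z_i,R)$, the second statement of Lemma 3.1 gives $p\ge1-\delta/2$ on the boundary circle. The maximum principle gives the same bound inside. By continuity, $p\ge1-\delta$ on this disc for all $t\ge t_1$.

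**Propagation.** Since $K$ is constant near $\partial\Omega$, even reflection allows us to use Lemma 3.1 up to the boundary. By Lemma 3.3, each tile meeting $\Omega\setminus Q$ is reached in at most $A(L_0^2+L)\le AL$ steps. Each step takes a bounded time. Hence $q=1-p\le\delta$ on $\Omega\setminus Q$ for all $t\ge t_2$, where $t_2\le AL$.

In that region, $\partial_tq\le\Delta q-\kappa q$. Let $\chi_Q$ be a cutoff vanishing on $Q$ and equal to $1$ outside its unit neighbourhood. For $t\ge t_2$,

$$
\frac d{dt}\int\chi_Qq\le-\kappa\int\chi_Qq+AL_0 .
$$

For $T\ge t_2+L$, we obtain $J(u)\le A\int q(T,\cdot)\le A(L_0^2+L^2e^{-\kappa L})\le AL_0^2$. ∎

### 3.5 The case $C<km_*$

For a release $u$, let $S(u)$ be the set of sites $i$ such that the mass released in $B(z_i,3\ell)$ exceeds $m_*-\varepsilon$.

**Theorem 3.8.** *In the same landscape, let $0\le u\le M$ be a release such that $S(u)$ is not sufficient. Then, for every $T>0$,*

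$$
J(u)\ge J(0)-A\big(L_0^2+|u|\big).
$$

*In particular, this holds for every admissible release when $C\le km_*-1/n$.*

**Proof.** If $S(u)$ is sufficient, then $|u|>k(m_*-\varepsilon)\ge km_*-1/n$. So the last assertion follows from the first.

Let $Z$ be given by Lemma 3.3 for $S=S(u)$. In this proof, $i$ ranges over the sites that remain off. Let $\hat p_i$ be the solution in the homogeneous plane for the release $(u/K)\mathbf 1_{B(z_i,3\ell)}$.

Since $K\ge1$, this release is bounded by $M$ and has mass at most $m_*-\varepsilon$. By Proposition 3.6, its active times have measure at most $a$. Let $\lambda_i$ be the corresponding function in Lemma 3.2.

Outside $B(z_i,\ell)$ we have $u/K\le M/R\le\kappa\delta/4$. There, $w=\hat p_i-\delta/4$ is initially nonpositive, and it satisfies $\partial_tw\le\Delta w+\lambda_iw$ wherever it is positive. Lemma 3.2 and (10) give

$$
\hat p_i\le3\delta/8\quad\text{on }\partial B(z_i,2\ell),\ \text{at all times}.\tag{11}
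$$

Put $Z'=(RZ\cap\bar\Omega)\setminus\bigcup_iB(z_i,2\ell)$. On the $R$-neighbourhood of $Z'$ we have $K\ge R$ and $p(0,\cdot)\le\delta/4$. We claim that, at all times,

$$
p\le\delta\ \text{ on }Z',\qquad p\le\hat p_i+\delta\ \text{ on }\bar B(z_i,2\ell).\tag{12}
$$

These inequalities hold for small times. By continuity, it suffices to show that if they hold on $[0,t_1]$, then they hold there with $\delta/2$ in place of $\delta$.

**Inside the hollows.** By (12), $p\le\theta_0+\delta\le3\theta_0$ on $B(z_i,3\ell)$ at the inactive times of $\hat p_i$. In this disc, $w=p-\hat p_i$ vanishes initially. Since $g$ is decreasing, wherever $w>0$ we have

$$
\partial_tw\le\Delta w+\mathbf b\cdot\nabla w+\lambda_iw+\mathbf b\cdot\nabla\hat p_i-V\psi(p).
$$

The heat kernel estimates give $|\nabla\hat p_i|\le A(1+t^{-1/2})$. By (8), Lemma 3.2 and (10), we get $w\le\delta/8$ on $\bar B(z_i,2\ell)$. With (11), this gives $p\le\delta/2$ on $\partial B(z_i,2\ell)$.

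**Outside the hollows.** The second statement of Lemma 3.1, with $j=0$, gives $p\le\delta/2$ on $R\,\partial Z$. The constant $\delta/2$ is a supersolution in $Z'$ and satisfies the Neumann condition. Hence $p\le\delta/2$ on $Z'$. This proves (12).

**Conclusion.** We have $p\le\delta$ on $\Omega\setminus Q$, so $f(p)\le-\kappa p$ there. Integrating (1) against $\chi_Q$, as before, gives $\int\chi_Q\,p(T,\cdot)\le AL_0+|u|$. Therefore

$$
J(0)-J(u)\le A\int_\Omega p(T,\cdot)\le A\big(L_0^2+|u|\big).\qquad∎
$$

## 4. Consequences for the computation of optimal releases

The biological parameters and $M$ are fixed. An *instance* consists of a square $\Omega$ of integer side $L$, a rational stock $C$, a horizon $T$, and the list of rational coefficients of a bicubic spline $\ln K$. An algorithm that outputs a release gives it as a piecewise constant function on a grid.

**Theorem 4.1.** *Assume (2), and fix $M>0$ and one of the two kinds of releases. There is a constant $A$ such that the following holds for every $\alpha\in(0,1)$. Consider the instances with*

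$$
\|\ln K\|_{C^2}\le A,\qquad\Delta K<d_1K,\qquad K\text{ constant near }\partial\Omega,\qquad T=AL,\qquad|\Omega|^\alpha>2.
$$

*Unless P = NP, no polynomial-time algorithm performs either of the following tasks.*

1. *Decide between $\inf J\le|\Omega|^{-\alpha}J(0)$ and $\inf J\ge(1-|\Omega|^{-\alpha})J(0)$, given that one of the two holds.*
2. *Given that $\inf J\le|\Omega|^{-\alpha}J(0)$, find an admissible release with $J(u)<(1-|\Omega|^{-\alpha})J(0)$.*

**Proof.** We show that either algorithm would compute the weight of a network in polynomial time, and conclude by Lemma 2.1. On inputs that do not satisfy the promise, we stop the algorithm at its time bound and accept any answer.

Given a network with $n_1$ nodes, where we may assume $n_1$ large, take $n=n_1^2$. We use only stocks $C\le C_{\max}:=n\lceil m_*\rceil+1$. Choose for $L$ a fixed power of $n$ so large that

$$
A(L_0^2+C_{\max})\le L^{2-2\alpha}.
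$$

Since $J(0)\ge L^2$, Theorems 3.7 and 3.8 give

$$
\begin{aligned}
C\ge km_*+1/n\ &\Longrightarrow\ \inf J\le|\Omega|^{-\alpha}J(0),\\
C\le km_*-1/n\ &\Longrightarrow\ \inf J\ge(1-|\Omega|^{-\alpha})J(0).
\end{aligned}
$$

**First task.** Bisection on $C\in[0,C_{\max}]$ determines $km_*$ with error at most $2/n$. Apply the same procedure, with the same $n$, to the network made of one site feeding both inputs of one gate, whose output is the mainland. Its weight is $1$, so this determines $m_*$ with error at most $2/n$.

The quotient of the two results is $k+O(k/n)=k+O(1/n_1)$. Rounding it gives $k$.

**Second task.** Run the algorithm for every $C\le C_{\max}$ that is a multiple of $1/n$. For each output, rank the sites by the mass released in $B(z_i,3\ell)$, computed to within $m_*/4$. Test which initial segments of the ranking are sufficient, and return the least size found over all outputs. This number is at least $k$.

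One of the stocks lies in $[km_*+1/n,\ km_*+2/n]$. For the corresponding output $u$, Theorem 3.8 shows that $S(u)$ is sufficient, so it has at least $k$ elements. Any $k$ of them receive more than $km_*-1/n$ in total, which leaves less than $3/n$ for the remaining sites. Hence $S(u)$ consists exactly of the first $k$ sites in the ranking, and the procedure returns $k$. ∎

**Remark 4.2.** Releasing nothing always has error at most $J(0)$. The theorem shows that no efficient method can guarantee an error of at most $0.99\,J(0)$, unless P = NP. It also rules out approximating the optimal cost, or the optimal gain $J(0)-J$, within a factor $|\Omega|^{\alpha}$ for any $\alpha<1$.

**Remark 4.3.** The inequality $\Delta K<d_1K$ keeps the birth terms positive in the high-fertility expansion leading to (1); see [11, Section 2.2]. The construction therefore does not exploit a regime in which the model has negative births.

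## 5. Discussion

Without diffusion, different points of the habitat interact only through the common stock. This is why one parameter can organize the solutions in [1]. With diffusion, the hollows constructed above are all identical, yet choosing among them is as hard as finding a minimum vertex cover. Theorems 3.7 and 3.8 make this precise without any complexity assumption: the stock needed to replace the mainland population is $km_*$, up to an error $1/n$.

The result is a worst-case statement, with the following restrictions.

- The contrast $\max K/\min K$ is independent of the instance, but it is large and we have not estimated it.
- The cap $M$ is used in an essential way, since it prevents ignition outside the hollows.
- The horizon is long enough for a front to cross the domain.
- The proof concerns the reduced equation (1), and the gate relies on its term $\Delta K/K$ and on $d_1<d_2$. We make no claim for the two-population system.

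Our result does not concern the limit of vanishing diffusion with $K$ and $T$ fixed, which is explored numerically in [1]. It shows that an efficient extension of the methods of [1] to mobile mosquitoes needs an additional hypothesis, unless P = NP. Short horizons, small contrast and one-dimensional habitats are natural candidates.

## Appendix. Proof of Lemma 2.1

Computing the minimum size of a vertex cover of a connected planar graph $\Gamma$ is NP-hard [9]. We construct, in polynomial time, a network whose sufficient sets are exactly the vertex covers of $\Gamma$. We may assume that $\Gamma$ has at least one edge.

Embed $\Gamma$ in the plane, and choose a spanning tree of its dual, rooted at the outer face $F_0$. Assign each edge of $\Gamma$ to an adjacent face. An edge that separates a face from its parent, and belongs to the dual tree, is assigned to the parent. The other edges are assigned arbitrarily.

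Create a site for each vertex, and an island $[e]$ at the midpoint of each edge $e$. Let $F$ be a face with assigned edges $e_1,\dots,e_m$, where $m\ge1$. List them in their order along the boundary of $F$, starting from the tree edge leading to its parent if there is one. Inside $F$, create islands $Y_1,\dots,Y_m=:[F]$ and the gates

$$
([e_1],[e_1])\to Y_1,\qquad(Y_{i-1},[e_i])\to Y_i\quad(2\le i\le m).
$$

On each edge $e=vv'$, place one gate between $v$ and $[e]$, and another between $v'$ and $[e]$.

- If $e$ is the tree edge from a face $F$ to its parent, and $[F]$ exists, the gates are $(v,[F])\to[e]$ and $(v',[F])\to[e]$.
- Otherwise, they are $(v,v)\to[e]$ and $(v',v')\to[e]$.

Apart from parallel edges, what is drawn inside a face is a tree whose leaves follow the order of the boundary. The network is therefore planar.

The root has at least one assigned edge, and we take $[F_0]$ as the mainland. A face with no assigned edge has no children, and no site is the output of a gate. By induction from the leaves of the dual tree, $[F]$ is switched on exactly when $S$ covers every edge assigned to $F$ or to one of its descendants. For $F=F_0$, this says that $S$ is sufficient if and only if it is a vertex cover. ∎

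## References

1. L. Almeida, J. Bellver-Arnau, G. Peltier, N. Vauchelet. Optimal strategies for *Wolbachia* mosquito replacement technique: influence of the carrying capacity on spatial releases. arXiv:2309.04192.
2. D. G. Aronson, H. F. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. *Adv. Math.* 30 (1978).
3. G. Barles, L. Bronsard, P. E. Souganidis. Front propagation for reaction-diffusion equations of bistable type. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 9 (1992).
4. N. H. Barton, M. Turelli. Spatial waves of advance with bistable dynamics: cytoplasmic and genetic analogues of Allee effects. *Am. Nat.* 178 (2011).
5. H. Berestycki, L. Caffarelli, L. Nirenberg. Further qualitative properties for elliptic equations in unbounded domains. *Ann. Scuola Norm. Sup. Pisa* 25 (1997).
6. E. N. Dancer. Stable and finite Morse index solutions on $\mathbb R^n$ or on bounded domains with small diffusion. *Trans. Amer. Math. Soc.* 357 (2005).
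7. M. Duprez, R. Hélie, Y. Privat, N. Vauchelet. Optimization of spatial control strategies for population replacement, application to *Wolbachia*. *ESAIM Control Optim. Calc. Var.* 27 (2021).
8. P. C. Fife, J. B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Arch. Ration. Mech. Anal.* 65 (1977).
9. M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1 (1976).
10. D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *Proc. ACM SIGKDD* (2003).
11. S. Latrach, N. Vauchelet, H. Zaag. Blocking of bistable front propagation: application to *Wolbachia* population replacement. arXiv:2610.13497.
12. I. Mazari, G. Nadin, A. I. Toledo Marrero. Optimisation of the total population size with respect to the initial condition for semilinear parabolic equations: two-scale expansions and symmetrisations. *Nonlinearity* 34 (2021).
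13. G. Nadin. On the instability of threshold solutions of reaction-diffusion equations, and applications to optimization problems. arXiv:2311.07154.
14. G. Nadin, M. Strugarek, N. Vauchelet. Hindrances to bistable front propagation: application to *Wolbachia* invasion. *J. Math. Biol.* 76 (2018).
15. P. Poláčik. Threshold solutions and sharp transitions for nonautonomous parabolic equations on $\mathbb R^N$. *Arch. Ration. Mech. Anal.* 199 (2011).
16. R. Tamassia, I. G. Tollis. Planar grid embedding in linear time. *IEEE Trans. Circuits Syst.* 36 (1989).
17. Á. Tóth, K. Showalter. Logic gates in excitable media. *J. Chem. Phys.* 103 (1995).
18. A. Zlatoš. Sharp transition between extinction and propagation of reaction. *J. Amer. Math. Soc.* 19 (2006).
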